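# Sharp bias ranges for embeddings between Barron spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known embeddings between Barron spaces shift the biases of neurons, so the target space uses a larger parameter set than the source. We determine how much larger it has to be. On the cube $[-1,1]^d$ we restrict the target by $|b|\le\beta\|w\|_1$. For $s<t$, the $\mathrm{RePU}_t$ Barron space embeds into the $\mathrm{RePU}_s$ Barron space only if $\beta\ge1$, even when the source has no biases. If an arbitrarily small uniform error is allowed, the threshold for integer $s$ drops to exactly $1/\sqrt d$. From that value on, every non-polynomial Lipschitz activation function is universal. On other symmetric convex domains the threshold is governed by the Banach–Mazur distance to the ball, and only ellipsoids need the full range of biases.

**keywords:** Neural networks, Barron spaces, rectified power unit, restricted biases, universal approximation, interior Radon problem

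## 1 Introduction

An activation function $\sigma$ and a parameter set $\Omega\subseteq\mathbb R^{d+1}$ determine the infinitely wide shallow networks
$$f(x)=\int_\Omega\sigma(w\cdot x+b)\,d\mu(w,b),\qquad x\in\mathcal X:=[-1,1]^d. \tag{1.1}$$
For the rectified power unit $\sigma_s(y)=\max(0,y)^s$ with $s>0$, the Barron space $\mathcal B_s|\Omega$ consists of the functions for which
$$\|f\|_{\mathcal B_s|\Omega}=\inf\int_\Omega(\|w\|_1+|b|)^s\,d|\mu|(w,b)$$
is finite. The infimum runs over the measures satisfying (1.1).

For $\Omega=\mathbb R^{d+1}$, Heeringa, Spek, Schwenninger and Brune (2023) proved the hierarchy $\mathcal B_t\hookrightarrow\mathcal B_s$ for $s\le t$. They also embedded the spectral Barron spaces, and the Barron spaces of smooth activation functions, into this scale. Their push-forward maps replace one neuron by a family of parallel neurons whose hyperplanes sweep across the cube. In a remark in their discussion, they note that this technique suggests that the target of an embedding needs a larger parameter set than the source.

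It is not evident whether this is a property of the technique or of the spaces. For $d\ge2$, neurons in other directions might stand in for the missing biases. We settle the question for the sets
$$\Omega_\beta=\{(w,b):|b|\le\beta\|w\|_1\},\qquad\beta\ge0 .$$
A neuron with $w\neq0$ lies in $\Omega_\beta$ exactly when its hyperplane $w\cdot x+b=0$ meets the cube $\beta\mathcal X$.

### 1.1 Related work

Later work on Barron embeddings has concentrated on smoothness. Wu (2023) gave two-sided embeddings with the spectral Barron spaces, and Li and Wang (2026) gave sharp embeddings with Besov spaces. Lu and Zhang (2026) extended the push-forward criterion to kernels and general weights. These works place no effective restriction on the hyperplanes of the target. On a bounded domain it is customary to admit every hyperplane that meets it [Parhi and Nowak, 2021; DeVore et al., 2023]. The representing measure is then far from unique [Domingo-Enrich and Mroueh, 2021].

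The classical density theorems do allow small parameter sets [Leshno et al., 1993; Hornik, 1993; Pinkus, 1999]. They use weights near zero, however, and so leave the ratio $|b|/\|w\|_1$ unbounded. For a homogeneous activation function this again admits every hyperplane.

Our approximation problem is dual to the interior problem of tomography. That problem asks whether a function supported in $K$ can integrate to zero over all hyperplanes meeting a smaller set $L$. For concentric balls it can [Natterer, 1986, Section VI.4], and uniqueness is usually restored by prior knowledge of the function inside $L$ [Kudo et al., 2008]. Boman (2021) showed that a nonzero Radon transform of a compactly supported distribution can be supported on the tangent planes of a symmetric convex body only if the body is an ellipsoid. He also raised the question whether such invisible functions exist for all nested planar convex domains. Our results answer it negatively.

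### 1.2 Our contribution

We show that exact and approximate embeddings have different thresholds, and we compute both. Let $\mathcal N_\sigma(\Omega)$ be the span of the neurons $\sigma(w\cdot x+b)$ with $(w,b)\in\Omega$. Closures are taken in the uniform norm.

**Theorem 1.** *Let $0<s<t$ and $0\le\alpha\le1$. Then*
$$\mathcal B_t|\Omega_\alpha\hookrightarrow\mathcal B_s|\Omega_\beta\iff\beta\ge1, \tag{1.2}$$
*whereas*
$$\mathcal B_t|\Omega_\alpha\subseteq\overline{\mathcal B_s|\Omega_\beta}\iff\begin{cases}\beta\ge 1/\sqrt d,& s\in\mathbb N,\\ \beta>0,& s\notin\mathbb N.\end{cases} \tag{1.3}$$
*Moreover,*

1. *if $\beta<1$, $w\ne0$, and $\psi$ is real analytic on $\mathbb R$ and not a polynomial of degree at most $s$, then $\psi(w\cdot x+b)\notin\mathcal B_s|\Omega_\beta$;*
2. *if $\beta\ge1/\sqrt d$, then $\mathcal N_\sigma(\Omega_\beta)$ is dense in $C(\mathcal X)$ for every locally Lipschitz $\sigma$ that is not a polynomial;*
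3. *if $\sigma$ is continuous and not a polynomial on $(-a,a)$, then $\mathcal N_\sigma(\Omega)$ is dense in $C(\mathcal X)$ for every open $\Omega$ containing $\{-1,1\}^d\times(-B,B)$, where $B=\sqrt{d+a^2}$;*
4. *for a symmetric convex body $K$, let $\beta(K)$ be the infimum of the $\beta$ for which ReLU networks with hyperplanes meeting $\beta K$ are dense in $C(K)$. If $D(K)$ is the Banach–Mazur distance from $K$ to the ball, then*
$$D(K)^{-1}\le\beta(K)\le D(K)^{-1/2}.$$
*The first inequality is an equality for all planar bodies and all $\ell^p$ balls.*

Equivalence (1.2) shows that the enlargement made by the push-forward is unavoidable, even for a source without biases. The first point gives the same obstruction for the other embeddings into $\mathcal B_s$, since it applies to tanh, SoftPlus, GeLU and the cosine.

Equivalence (1.3) shows that the expectation fails once closures are taken. For $d\ge2$ the target may then have a smaller parameter set than the source. No neuron-by-neuron replacement achieves this for integer $s$: ReLU neurons in $\Omega_\beta$ that are parallel to the first axis are all affine on $\beta<x_1<1$. The price is a Barron norm that grows at least like a power of the inverse error (Proposition 2.4).

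In the third point, $w\cdot x$ ranges over approximately $[-d,d]$. For the ReLU, biases up to any $B>\sqrt d$ nevertheless suffice, and by (1.3) the statement is false for every $B<\sqrt d$.

Section 2 proves (1.2) and the first point. Section 3 proves (1.3) and the second and third points. Section 4 proves the fourth.

### 1.3 Notation

We write $\mathbb N=\{1,2,\dots\}$, and $|\cdot|$ for the Euclidean norm. Measures are finite and signed, with total variation $\|\mu\|$. The Fourier transform is $\hat\varphi(\xi)=\int e^{-i\xi\cdot x}d\varphi(x)$. Symmetric bodies and ellipsoids are centred at the origin. The support function of $K$ is $h_K(w)=\max_{x\in K}w\cdot x$. The number $D(K)$ is the least $\lambda$ such that $E\subseteq K\subseteq\lambda E$ for some ellipsoid $E$.

## 2 Embeddings between Barron spaces with restricted biases

In Section 2.1 we show that a network with $\beta<1$ is determined on $\mathbb R^d$ by its values on the cube. In Section 2.2 we deduce that only parallel neurons can help to represent a ridge function, which reduces the embedding problem to one variable.

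By homogeneity, a measure on $\Omega_\beta$ can be moved to the compact set
$$\Sigma_\beta=\{(w,b):\|w\|_1=1,\ |b|\le\beta\}$$
without changing the function or the cost. For $\mu$ on $\Sigma_\beta$ we write $F_\mu(x)=\int\sigma_s(w\cdot x+b)\,d\mu$ for all $x\in\mathbb R^d$.

### 2.1 Unique continuation

Given $\beta<1$, choose $k\in\mathbb N$ with $d\beta^{2k}<1$ and put $S=\{x:\sum_ix_i^{2k}\le1\}$. Then $S\subseteq\mathcal X$, and $\tau_0\beta\mathcal X\subset\operatorname{int}S$ for some $\tau_0>1$. As in the proof of Holmgren's theorem by John (1949), we test against polynomials on an expanding family of analytic domains. The following lemma is proved in the appendix.

**Lemma 2.1.** *For every polynomial $p$, the function $I_p(w,b)=\int_S\sigma_s(w\cdot x+b)p(x)\,dx$ is real analytic on $\{|b|<h_S(w)\}$.*

**Proposition 2.1.** *Let $\mu$ be a measure on $\Sigma_\beta$. If $F_\mu$ vanishes on $\gamma\mathcal X$ for some $\gamma>\beta$, then it vanishes on $\mathbb R^d$.*

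*Proof.* After rescaling, $\gamma=1$. For each polynomial $p$, the function
$$r\mapsto\int_SF_\mu(rx)p(x)\,dx=\int_{\Sigma_\beta}I_p(rw,b)\,d\mu(w,b)$$
is real analytic on $(1/\tau_0,\infty)$, by Lemma 2.1 and compactness of $\Sigma_\beta$. It vanishes for $r\le1$, and hence for all $r$. Since $p$ is arbitrary, $F_\mu=0$ on every $rS$. ∎

### 2.2 Ridge functions

**Proposition 2.2.** *Let $\beta<1$ and $\|v\|_1=1$. If $g(v\cdot x)\in\mathcal B_s|\Omega_\beta$, then*
$$g(y)=P(y)+\int\sigma_s(y+b)\,d\mu_+(b)+\int\sigma_s(-y+b)\,d\mu_-(b),\qquad|y|\le1, \tag{2.1}$$
*for measures $\mu_\pm$ on $[-\beta,\beta]$ and a polynomial $P$ of degree at most $s$.*

*Proof.* Let $\mu$ on $\Sigma_\beta$ represent $g(v\cdot x)$, and let $\mu_\pm$ be its restrictions to $w=\pm v$. After subtracting these, we may assume that $\mu$ has no mass on $w=\pm v$. We must show that $g$ is then a polynomial of degree at most $s$. For $d=1$ we have $\mu=0$, so let $d\ge2$.

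Take $a\perp v$ with $\delta:=\|a\|_\infty<(1-\beta)/2$. The function $F_\mu(\cdot+a)-F_\mu$ is represented by a measure on $\Sigma_{\beta+\delta}$ and vanishes on $(1-\delta)\mathcal X$. By Proposition 2.1 it vanishes identically. Hence $F_\mu$ is invariant under all translations in $v^\perp$.

By Fubini's theorem, some $a\perp v$ satisfies $w\cdot a\ne0$ for $|\mu|$-almost every $(w,b)$. Put $m=\lfloor s\rfloor+1$. The $m$-th differences of $\sigma_s$ with bounded step are uniformly bounded and tend to zero at $\pm\infty$. For all $x,h\in\mathbb R^d$, dominated convergence gives
$$\Delta_h^mF_\mu(x)=\lim_{n\to\infty}\Delta^m_hF_\mu(x+na)=0 .$$
Thus $F_\mu$ is a polynomial of degree less than $m$ on every line, and so is $g$. ∎

**Proposition 2.3.** *Equivalence (1.2) and the first point of Theorem 1 hold.*

*Proof.* For $(w,b)\in\Sigma_1$ and $x\in\mathcal X$, the Beta integral used by Heeringa et al. (2023) gives
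$$\sigma_t(w\cdot x+b)=\frac1{\mathrm B(t-s,s+1)}\int_0^{1+b}u^{t-s-1}\sigma_s(w\cdot x+b-u)\,du .$$
The biases $b-u$ lie in $[-1,1]$ and the total mass is uniformly bounded. This gives the embedding for $\beta\ge1$.

Now let $\beta<1$ and let $g$ be as in Proposition 2.2. By (2.1), $g$ agrees on $(\beta,1)$ with
$$G(y)=P(y)+\int(y+b)^s\,d\mu_+(b).$$
This function is holomorphic on $\mathbb C\setminus(-\infty,\beta]$ and is $O((1+|y|)^s)$ there. It cannot equal $y^t$. Hence $\sigma_t(x_1)$, which belongs to $\mathcal B_t|\Omega_0$, is not in $\mathcal B_s|\Omega_\beta$.

If $g(y)=\psi(\|w\|_1y+b)$ with $\psi$ real analytic on $\mathbb R$, then $g$ continues $G$ across the slit. The resulting entire function is $O((1+|y|)^s)$, so it is a polynomial of degree at most $s$. ∎

The failure of the embedding has a quantitative form.

**Proposition 2.4.** *Let $\beta<1$ and $t>s$. There are $c,\theta>0$, depending on $d,s,t,\beta$, such that $\sup_{\mathcal X}|f(x)-\sigma_t(x_1)|\le\epsilon\le c$ implies $\|f\|_{\mathcal B_s|\Omega_\beta}\ge c\,\epsilon^{-\theta}$.*

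*Proof.* Let $\mu$ on $\Sigma_\beta$ represent $f$. Put $N=1+\|\mu\|$ and $A(\tau)=\int I_1(w,\tau b)\,d\mu$. By Lemma 2.1, $A$ is holomorphic and $O(N)$ on a complex neighbourhood of $[0,\tau_0]$ that does not depend on $\mu$. For $1\le\tau\le\tau_0$,
$$A(\tau)=\tau^s\int_Sf(x/\tau)\,dx=c_0\tau^{s-t}+O(\epsilon),\qquad c_0=\int_S\sigma_t(x_1)\,dx>0 .$$

By the two-constants theorem, $A-c_0\tau^{s-t}=O(\epsilon^{\theta_1}N^{1-\theta_1})$ on a fixed disc around $(1+\tau_0)/2$, for some $\theta_1\in(0,1)$. The operator $\tau\partial_\tau+(t-s)$ annihilates $\tau^{s-t}$. Hence $H=\tau A'+(t-s)A$ satisfies the same bound on a smaller disc. A second application of the theorem gives $H=O(\epsilon^{\theta_2}N^{1-\theta_2})$ on $[0,1]$, with $\theta_2\in(0,1)$. Finally,
$$c_0+O(\epsilon)=A(1)=\int_0^1\tau^{t-s-1}H(\tau)\,d\tau=O(\epsilon^{\theta_2}N^{1-\theta_2}).$$
Solving for $N$ and taking the infimum over $\mu$ proves the claim. ∎

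## 3 Approximate embeddings on the cube

Section 3.1 gives the obstruction below $1/\sqrt d$. Section 3.2 proves a concavity inequality for the set of neurons annihilated by a measure. Section 3.3 uses it to show that there is no other obstruction.

### 3.1 The obstruction from the inscribed ball

The following is a version of the classical radial example for the interior problem.

**Proposition 3.1.** *Let $s\in\mathbb N$, $t>s$ and $0\le\gamma<1$. There is a smooth $\varphi$, supported in the Euclidean unit ball, such that $\int\sigma_t(x_1)\varphi\,dx\ne0$ and*
$$\int\sigma_s(w\cdot x+b)\varphi(x)\,dx=0\qquad\text{whenever }|b|\le\gamma|w| .$$

*Proof.* Take a nonzero smooth $\chi\ge0$ supported in $(\gamma,1)$. Put $g(y)=\chi^{(s+1)}(|y|)$ and define $\hat\varphi(\xi)=\hat g(|\xi|)$. Since $\hat g$ is even, $\hat g(\sqrt{\zeta\cdot\zeta})$ is entire on $\mathbb C^d$. It is bounded by $\|g\|_{L^1}e^{|\operatorname{Im}\zeta|}$ and decays rapidly on $\mathbb R^d$. By the Paley–Wiener theorem, $\varphi$ is smooth and supported in the unit ball.

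The projection of $\varphi\,dx$ in every unit direction is $g\,dy$. For $|w|=1$ and $|b|\le\gamma$, the displayed integral is therefore $\int(y+b)^s\chi^{(s+1)}(y)\,dy=0$. On the other hand,
$$\int y^t\chi^{(s+1)}(y)\,dy=\pm\,t(t-1)\cdots(t-s)\int y^{t-s-1}\chi(y)\,dy\ne0.\qquad∎$$

Since $\|w\|_1\le\sqrt d\,|w|$, the choice $\gamma=\beta\sqrt d$ shows that $\sigma_t(x_1)\notin\overline{\mathcal B_s|\Omega_\beta}$ when $s\in\mathbb N$ and $\beta<1/\sqrt d$.

### 3.2 A concavity inequality

Let $\sigma$ be continuous and let $\varphi$ be a compactly supported measure on $\mathbb R^d$. Define
$$u(w,b)=\int\sigma(w\cdot x+b)\,d\varphi(x),\qquad\rho(w)=\inf\{|b|:(w,b)\in\operatorname{supp}u\}\in[0,\infty]. \tag{3.1}$$
The function $\rho$ is lower semicontinuous because $\operatorname{supp}u$ is closed.

We study $u$ by adding a variable that turns it into a solution of the wave equation. This device comes from Dyson's (1958) treatment of the representation of Jost and Lehmann (1957). Its consequence for two overlapping double cones is known in quantum field theory as the re-entrant nose theorem [Borchers, 1996]. Here we apply it to each weight in turn.

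We use the following form of Holmgren's theorem [Hörmander, 1990, Theorem 8.6.8]. Let $V_1\subseteq V_2$ be open convex sets such that every characteristic hyperplane of a constant-coefficient operator that meets $V_2$ also meets $V_1$. Then a distributional solution on $V_2$ that vanishes on $V_1$ vanishes on $V_2$.

For $q\in\mathbb R^2$, write $\Gamma(q,a)=\{(p,b)\in\mathbb R^2\times\mathbb R:|b|+|p-q|<a\}$.

**Lemma 3.1.** *Let $\partial_b^2U=\Delta_pU$ on $\mathbb R^2\times\mathbb R$. If $U$ vanishes near the segment $\{q\}\times(-a,a)$, or near the disc $\{|p-q|<a\}\times\{0\}$, then it vanishes on $\Gamma(q,a)$.*

*Proof.* Let $a'<a$. The characteristic planes are $b=\vartheta\cdot(p-q)+c$ with $|\vartheta|=1$. Such a plane meets $\Gamma(q,a')$ only if $|c|<a'$, and it then meets both the segment and the disc of radius $a'$. Apply the theorem with $V_2=\Gamma(q,a')$, taking for $V_1$ the intersection of $V_2$ with a thin convex neighbourhood of that segment or disc. Then let $a'\to a$. ∎

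Suppose that $|v\cdot x|\le1$ on $\operatorname{supp}\varphi$. For $w\in\mathbb R^d$ put
$$U_w(p,b)=\frac12\sum_\pm\int\sigma\big(w\cdot x+p\cdot\vartheta_\pm(x)+b\big)\,d\varphi(x),\qquad\vartheta_\pm(x)=\Big(v\cdot x,\ \pm\sqrt{1-(v\cdot x)^2}\Big).$$
The vectors $\vartheta_\pm(x)$ have length one, so $U_w$ solves the wave equation. It is even in $p_2$, and
$$U_w\big((z,0),b\big)=u(w+zv,b). \tag{3.2}$$

**Lemma 3.2.** *For every $z\in\mathbb R$, the function $U_w$ vanishes on $\Gamma\big((z,0),\rho(w+zv)\big)$.*

*Proof.* Let $0<a<\rho(w+zv)$. Let $U_w^\delta$ be the convolution of $U_w$ in $b$ with a mollifier supported in $[-\delta,\delta]$. This amounts to mollifying $\sigma$, so $U_w^\delta$ is a solution that is smooth in all variables.

For small $\delta$, (3.2) shows that $U^\delta_w$ vanishes on a neighbourhood of $\{(z,0)\}\times[-a,a]$ within the plane $p_2=0$. Its normal derivative vanishes there by evenness. The plane is non-characteristic, so the local Holmgren theorem shows that $U_w^\delta$ vanishes on a full neighbourhood of the segment. By Lemma 3.1 it vanishes on $\Gamma((z,0),a)$. Let $\delta\to0$ and then $a\to\rho(w+zv)$. ∎

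**Proposition 3.2.** *Let $h>0$ and $|v\cdot x|\le h$ on $\operatorname{supp}\varphi$. If $\lambda_1,\lambda_2>0$ satisfy $\lambda_1+\lambda_2=1$ and $\lambda_1z_1+\lambda_2z_2=0$, then*
$$\rho(w)^2\ge\sum_{j=1}^2\lambda_j\big(\rho(w+z_jv)^2-h^2z_j^2\big). \tag{3.3}$$

*Proof.* After rescaling $v$ and the $z_j$, we may take $h=1$. Choose $a_j\ge0$ with $a_j<\rho(w+z_jv)$ or $a_j=0$. It suffices to prove $\rho(w)\ge a$ whenever $a^2:=\sum_j\lambda_j(a_j^2-z_j^2)$ is positive.

By lower semicontinuity, $\rho(w'+z_jv)\ge a_j$ for all $w'$ near $w$. By Lemma 3.2, $U_{w'}$ vanishes on the two open sets $\Gamma((z_j,0),a_j)$. Their union contains the disc $\{|p|<a\}\times\{0\}$, because
$$\sum_j\lambda_j\big(|p-(z_j,0)|^2-a_j^2\big)=|p|^2-a^2 .$$
Lemma 3.1 gives $U_{w'}=0$ on $\Gamma(0,a)$. By (3.2), $u(w',b)=0$ for all $w'$ near $w$ and all $|b|<a$. Hence $\rho(w)\ge a$. ∎

**Corollary 3.1.** *If $\varphi$ is supported in $\mathcal X$, then for all $R>0$ and $w\in[-R,R]^d$,*
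$$\rho(w)^2-|w|^2\ \ge\ \min_{\varepsilon\in\{-1,1\}^d}\rho(R\varepsilon)^2-dR^2. \tag{3.4}$$

*Proof.* With $v=e_i$ and $h=1$, inequality (3.3) says that $\rho(w)^2-|w|^2$ is concave in $w_i$. Moving the coordinates to $\pm R$ one at a time gives (3.4). ∎

### 3.3 Density

By the Hahn–Banach theorem, $\mathcal N_\sigma(\Omega)$ is dense in $C(\mathcal X)$ if the only measure $\varphi$ on $\mathcal X$ with $u=0$ on $\Omega$ is zero. Our last step is the standard one of Leshno et al. (1993).

**Lemma 3.3.** *If $\rho(0)\ge a$ and $\sigma$ is not a polynomial on $(-a,a)$, then $\varphi=0$.*

*Proof.* For each $n\ge0$ there is $\eta\in C_c^\infty(-a,a)$ with $\int\sigma\,\eta^{(n)}\ne0$. The smooth function $w\mapsto\int u(w,b)\eta(b)\,db$ vanishes near $w=0$. For a multi-index $\kappa$ of length $n$, its derivative $\partial^\kappa$ at zero is $(-1)^n\int\sigma\,\eta^{(n)}\cdot\int x^\kappa d\varphi$. Thus all moments of $\varphi$ vanish. ∎

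**Proposition 3.3.** *The second and third points of Theorem 1 hold.*

*Proof.* Let $\varphi$ be a measure on $\mathcal X$ that annihilates the neurons in question.

In the third point, $\rho(\varepsilon)\ge B$ for all $\varepsilon\in\{-1,1\}^d$. Then (3.4) gives $\rho(0)^2\ge B^2-d=a^2$, and Lemma 3.3 applies.

In the second point, $\rho(R\varepsilon)\ge\beta dR\ge\sqrt d\,R$. Since $R$ is arbitrary, (3.4) gives
$$\rho(w)\ge|w|\qquad\text{for all }w\in\mathbb R^d .$$
Take $v=e_1$ and $w\perp e_1$, so that $\rho(w+zv)\ge|z|$. By Lemma 3.2, $U_w$ vanishes on
$$\bigcup_{z\in\mathbb R}\Gamma\big((z,0),|z|\big)=\{(p,b):|b|<|p_1|\}.$$

Since $\sigma$ is locally Lipschitz, the gradients of the mollified solutions $U_w^\delta$ are locally bounded, uniformly in $\delta$. At $b=0$ they vanish for $|p_1|>\delta$. For $|b|<r$, the local energy inequality gives
$$\int_{|p|<r-|b|}|\nabla_{p,b} U_w^\delta(p,b)|^2\,dp\le\int_{|p|<r}|\nabla_{p,b} U_w^\delta(p,0)|^2\,dp=O(\delta).$$
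Hence $U_w$ is constant, and therefore zero. By (3.2), $u$ vanishes identically. Lemma 3.3 with large $a$ gives $\varphi=0$. ∎

Together with Proposition 3.1, this proves (1.3) for $s\in\mathbb N$. For other $s$, a single direction already gives enough information.

**Proposition 3.4.** *Equivalence (1.3) holds for $s\notin\mathbb N$.*

*Proof.* Let $\beta>0$, let $\varphi$ annihilate $\mathcal N_{\sigma_s}(\Omega_\beta)$, and fix $w\ne0$. The function $\Phi(b)=\int(w\cdot x+b)^s\,d\varphi(x)$ is holomorphic for $\operatorname{Im}b>0$ and continuous up to the real axis. For real $y$ we have $(y+i0)^s=\sigma_s(y)+e^{i\pi s}\sigma_s(-y)$. So $\Phi$ vanishes on a real interval, and hence identically.

In the expansion of $\Phi$ at infinity, every binomial coefficient $\binom sn$ is nonzero. Thus $\int(w\cdot x)^nd\varphi=0$ for all $n$ and $w$, and $\varphi=0$.

For $\beta=0$, all functions in the closure are positively homogeneous of degree $s$, which $\sigma_t(x_1)$ is not. ∎

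## 4 Approximate embeddings on other domains

We now take $\sigma$ to be the ReLU and replace the two cubes by symmetric convex bodies $L$ and $K$. Call the pair $(L,K)$ *universal* if the neurons with $|b|\le h_L(w)$ span a dense subspace of $C(K)$.

After a linear change of variables, Proposition 3.1 shows that the pair is not universal if $L\subseteq\gamma E$ and $E\subseteq K$ for an ellipsoid $E$ and some $\gamma<1$. In particular,
$$\beta(K)\ge D(K)^{-1}. \tag{4.1}$$

For the converse, suppose that the pair is not universal, and let $\varphi\ne0$ be an annihilating measure on $K$. Let $\nu_w$ be its image under $x\mapsto w\cdot x$. Differentiating (3.1) twice in $b$ shows that $\nu_w$ vanishes on $(-\rho(w),\rho(w))$. Moreover,
$$h_L\le\rho\le h_K. \tag{4.2}$$
The first inequality holds by assumption. If the second failed somewhere, it would fail on an open set. There $\nu_w=0$, so the entire function $\hat\varphi$ would vanish on that set.

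### 4.1 Planar domains

**Proposition 4.1.** *Let $d=2$. If $(L,K)$ is not universal, then $L\subseteq E\subseteq K$ for some ellipse $E$.*

*Proof.* We need a quadratic form $Q$ with $h_L^2\le Q\le h_K^2$. Each direction defines a closed slab in the three-dimensional space of quadratic forms, and any three distinct slabs have compact intersection. By Helly's theorem it suffices to treat four distinct directions.

Let $v$ represent one of them. The others have representatives $w+z_1v$, $w$ and $w+z_2v$ with $z_1<0<z_2$. Take $\lambda_j$ as in Proposition 3.2 and put $\kappa=\sum_j\lambda_jz_j^2$. Up to a factor, the only linear relation between the four values of a quadratic form is
$$\lambda_1Q(w+z_1v)+\lambda_2Q(w+z_2v)=Q(w)+\kappa Q(v). \tag{4.3}$$

By (3.3) and (4.2), the left side evaluated on $h_L^2$ is at most the right side evaluated on $h_K^2$. Repeating the argument with $w+z_1v$ in the role of $v$ gives the same statement with the two sides exchanged. By the intermediate value theorem, there are values in the four intervals $[h_L^2,h_K^2]$ that satisfy (4.3). They are the values of a quadratic form. ∎

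**Remark.** If a smooth $g$ supported in $K$ integrates to zero over every hyperplane meeting $L$, then $\Delta g$ annihilates the corresponding ReLU neurons. So $g=0$ whenever $(L,K)$ is universal. For concentric squares with side ratio at least $1/\sqrt2$, the interior problem therefore has a unique smooth solution. This is the negative answer announced in Section 1.1.

### 4.2 Higher dimensions

Inequality (3.3) concerns the inner edge of the support of $\nu_w$. It has a counterpart for the outer edge, which is proved in the appendix.

**Lemma 4.1.** *Let $M$ be continuous and even, with $y^2\le M(w)$ for all $w$ and all $y\in\operatorname{supp}\nu_w$. Then, for each $v$, the same holds for*
$$\tilde M(w)=\tfrac12M(w+v)+\tfrac12M(w-v)-h_L(v)^2 .$$

**Proposition 4.2.** *If $(L,K)$ is not universal, then for all $v_1,\dots,v_n$ and independent uniform signs $\varepsilon_i$,*
$$\mathbb E\,h_L\Big(\sum_i\varepsilon_iv_i\Big)^2\le\sum_ih_K(v_i)^2,\qquad\sum_ih_L(v_i)^2\le\mathbb E\,h_K\Big(\sum_i\varepsilon_iv_i\Big)^2. \tag{4.4}$$

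*Proof.* Iterating (3.3) with $z_j=\pm1$ gives
$$\rho(0)^2\ge\mathbb E\,\rho\Big(\sum_i\varepsilon_iv_i\Big)^2-\sum_ih_K(v_i)^2 .$$
By (4.2) we have $\rho(0)=0$ and $\rho\ge h_L$, which proves the first inequality.

Iterating Lemma 4.1 from $M=h_K^2$ shows that, on $\operatorname{supp}\nu_w$,
$$y^2\le\mathbb E\,h_K\Big(w+\sum_i\varepsilon_iv_i\Big)^2-\sum_ih_L(v_i)^2 .$$
If the second inequality failed, the right side would be negative near $w=0$. Then $\nu_w=0$ for all small $w$, and $\varphi=0$. ∎

**Corollary 4.1.** *The fourth point of Theorem 1 holds.*

*Proof.* The lower bound is (4.1). Suppose that $(\beta K,K)$ is not universal. By (4.4), the type 2 and cotype 2 constants of the norm $h_K$ are both at most $1/\beta$. Kwapień's (1972) theorem bounds the distance of a normed space to Euclidean space by the product of these constants. Hence $D(K)\le\beta^{-2}$.

For $d=2$, Proposition 4.1 gives $D(K)\le1/\beta$. For the $\ell^p$ ball, taking $v_i=e_i$ in (4.4) gives $\beta\le d^{-|1/2-1/p|}$. This matches (4.1), because $D(K)\le d^{|1/2-1/p|}$. ∎

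## 5 Discussion and conclusion

We have determined the range of biases needed to pass from one RePU Barron space to another on the cube. For exact representation, the push-forward of Heeringa et al. (2023) cannot be improved: the target needs the full range, and below it non-parallel neurons contribute only a polynomial. For approximation with integer order, a fraction $1/\sqrt d$ of that range is necessary and sufficient.

The saving depends on the shape of the domain. By the fourth point of Theorem 1, it is absent on ellipsoids and present on every other symmetric convex body. Statements about restricted parameter sets therefore need not carry over between the ball and the cube.

Some questions remain open. Our density proofs use duality and give no bound on the width. Proposition 2.4 bounds the required Barron norm from below, but we have no matching upper bound. Finally, we do not know whether $\beta(K)=D(K)^{-1}$ for every symmetric convex body when $d\ge3$.

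## Appendix A. Proofs of the analytic lemmas

**Proof of Lemma 2.1.** We work near a given pair $(w,b)$, whose hyperplane contains an interior point of $S$. Let $x_0=x_0(w,b)$ be the orthogonal projection of that point onto the varying hyperplane. By the Gram–Schmidt process, choose orthogonal matrices $O=O(w)$ with $Oe_1=w/|w|$. Both depend analytically on the parameters.

A ray from an interior point of $S$ meets the analytic surface $\partial S$ once, and transversally. By the implicit function theorem, the distance $R(x_0,\vartheta)>0$ from $x_0$ to $\partial S$ in the direction $\vartheta$ is analytic. Polar coordinates around $x_0$ give
$$I_p(w,b)=|w|^s\int_{\mathbb S^{d-1}}\sigma_s(\vartheta_1)\int_0^{R(x_0,O\vartheta)}r^{s+d-1}p(x_0+rO\vartheta)\,dr\,d\vartheta .$$
The inner integral is a finite sum of powers of $R$ with analytic coefficients, so it is jointly analytic in $(w,b,\vartheta)$. Integration against a fixed measure on the compact sphere preserves analyticity. ∎

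**Proof of Lemma 4.1.** Fix $v$ and $w$, and put $y_z(x)=(v+zw)\cdot x$. With $c_{\pm1}=\frac12$ and $c_0=-1$, set
$$r(z)=\sum_{j=-1}^1\frac{c_j}{z-j}=\frac1{z^3-z},\qquad P_j(z)=\operatorname{Re}\frac i{z-j}=\frac{\operatorname{Im}z}{|z-j|^2}.$$
Choose $k_{\pm1}>\frac12M(v\pm w)$ and $k_0>-h_L(v)^2$. By continuity and (4.2), there is $\delta\in(0,\frac12)$ such that
$$c_jy^2\le k_j\quad\text{on }\operatorname{supp}\nu_{v+zw}\quad\text{for real }z\text{ with }|z-j|\le\delta. \tag{A.1}$$

For $T>0$ and $l\in\{0,1\}$, consider on the upper half-plane the holomorphic function
$$G(z)=\int\Big(\frac{y_z}{z+i}\Big)^l\exp\big(iTr(z)\,y_z^2\big)\,d\varphi .$$
On $\mathbb R\setminus\{-1,0,1\}$ we have $|G|\le C_0$, with $C_0$ independent of $T$. We claim that the subharmonic function $\log|G|-T\sum_jk_jP_j$ is bounded above. This is clear away from the three poles, since $r(z)y_z^2$ is bounded there.

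Near the pole $j$, write $r_j(z)=r(z)-c_j/(z-j)$. For $\operatorname{Re}\lambda\ge0$ put
$$H(\lambda,z)=\int\Big(\frac{y_z}{z+i}\Big)^l\exp\big((c_j\lambda+iTr_j(z))\,y_z^2\big)\,d\varphi .$$
The function $z\mapsto\log|H(\lambda,z)|-k_j\operatorname{Re}\lambda$ is subharmonic on the upper half of the disc $|z-j|\le\delta$. By (A.1) it is at most $\log C_0$ on the diameter. On the arc it is at most $C_T(1+|\lambda|)$. For $|z-j|\le\delta/2$ the harmonic measure of the arc is $O(\operatorname{Im}z)$, so
$$\log|H(\lambda,z)|\le k_j\operatorname{Re}\lambda+C_T'\,(1+|\lambda|\operatorname{Im}z).$$
For $\lambda=iT/(z-j)$ we have $H(\lambda,z)=G(z)$, $\operatorname{Re}\lambda=TP_j(z)$ and $|\lambda|\operatorname{Im}z\le T$. This proves the claim.

The Phragmén–Lindelöf principle now gives
$$|G(z)|\le C_0\exp\Big(T\sum_jk_jP_j(z)\Big),\qquad\operatorname{Im}z>0 .$$
Fix $\tau>0$, take $z=i\eta$ and $T=\tau\eta$, and let $\eta\to\infty$. With $k=k_{-1}+k_0+k_1$ we obtain
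$$\Big|\int y^le^{\tau y^2}d\nu_w(y)\Big|\le C_0e^{\tau k}\qquad\text{for all }\tau>0 .$$

A compactly supported measure $m$ on $\mathbb R$ with $\int e^{\tau y}dm(y)=O(e^{\tau k})$ as $\tau\to\infty$ vanishes on $(k,\infty)$. Apply this to the images of $\nu_w$ and $y\,\nu_w$ under $y\mapsto y^2$. It follows that both the even and the odd part of $\nu_w$ vanish on $\{y^2>k\}$. Since $k$ can be taken arbitrarily close to $\tilde M(w)$, the lemma follows. ∎
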